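\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Yule's nonsense correlation for two copies of a Gaussian process with stationary increments: limit laws and domains of attraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho(T)$ be the empirical correlation on $[0,T]$, with no rescaling, of two copies of a centered, mean-square continuous Gaussian process with stationary increments. The copies have a constant correlation $r\in(-1,1)$, and $r=0$ is the case of Yule's nonsense correlation. Let $V(T)$ be the expected empirical variance of one path. We prove that $\rho(T)$ converges in law as $T\to\infty$ if and only if $V$ is regularly varying. If stationary processes with spectral atoms are set aside, the possible limits form a one-parameter family. An index $2H\in(0,2]$ gives the law of $\rho(1)$ for fractional Brownian motions with Hurst parameter $H$, and $\rho(T)\to r$ exactly when $V$ is slowly varying. We also prove that fractional Brownian motion is the only process in the class for which the law of $\rho(T)$ does not depend on $T$. The same results hold for isotropic Gaussian fields with stationary increments observed on balls of $\R^d$; the necessity of regular variation and the consistency criterion need no isotropy. The limit theorem extends to discrete series whose increments are a common linear filter of i.i.d.\ innovations with finite variance. The proof combines phase retrieval for variables of the second Wiener chaos with an identity between the even and odd parts of a path.
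\end{abstract}

\section{Introduction}

This paper determines when Yule's ``nonsense correlation'' converges in law as the time horizon grows, and to which limit, for two copies of a Gaussian process with stationary increments. The statistic is
\begin{equation}\label{rho}
\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},\qquad
Y_{ij}(T):=\frac1T\int_0^T\big(X_i(u)-\bar X_i\big)\big(X_j(u)-\bar X_j\big)\,du,
\end{equation}
where $\bar X_i$ is the average of $X_i$ over $[0,T]$. We fix $r\in(-1,1)$ and take
\begin{equation}\label{pair}
X_1=X,\qquad X_2=rX+\sqrt{1-r^2}\,X'.
\end{equation}
Here $X$ and $X'$ are independent copies of a centered, mean-square continuous Gaussian process with stationary increments, whose variogram $\gamma(h):=\E[(X(t+h)-X(t))^2]$ is not identically zero. The paths are independent when $r=0$. We also treat the Pearson correlation $\tilde\rho(n)$ of $n$ discrete observations of series which need not be Gaussian.

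Yule \cite{Yule} asked in 1926 why unrelated time series so often appear correlated, and found by experiment that $\tilde\rho(n)$ does not concentrate for independent random walks. Phillips \cite{Phillips} identified its limit as the law of $\rho(1)$ for Wiener processes. The variance of this law was computed by Ernst, Shepp and Wyner \cite{ESW}, higher moments by Ernst, Rogers and Zhou \cite{ERZ}, and the density by Pillai \cite{Pillai}. Limit theorems are also known for fractionally integrated series \cite{Marmol,TC} and for spatial models with a unit root \cite{MW}. For Ornstein-Uhlenbeck (OU) and AR(1) paths, the statistic converges to $r$ with normal fluctuations \cite{ERZ,DEV,DErV,EH}. Sufficient conditions on the eigenvalues of a general Gaussian covariance, for normal fluctuations or for a Rademacher limit, are given in \cite{BMO}. All these limit theorems start from a hypothesis on the model and derive a limit.

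Our starting point is a contrast drawn by Douissi, Es-Sebaiy and Viens \cite{DEV}. They observed that the law of $\rho(T)$ is the same for all $T$ if the paths are self-similar, whereas it collapses to a point for OU paths. They raised the question of what happens for paths which are far from Wiener paths, and answered it in the OU case. Gaussian processes with stationary increments form a natural class for this question. The class contains the fractional Brownian motions (fBm), all stationary Gaussian processes, and many processes which are neither self-similar nor mean-reverting. We show that the answer is governed by the expected empirical variance
\[
V(T):=\E[Y_{11}(T)]=\frac1{T^2}\int_0^T(T-h)\gamma(h)\,dh .
\]

Recall that $V$ is regularly varying with index $a$ if $V(tT)/V(T)\to t^a$ as $T\to\infty$ for each $t>0$, and slowly varying if $a=0$. For every pair \eqref{pair}, Theorem \ref{main} states that
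\[
\rho(T)\text{ converges in law}\quad\Longleftrightarrow\quad V\text{ is regularly varying.}
\]
For $H\in(0,1]$, let $\Y_H$ be the law of $\rho(1)$ when $X$ is an fBm with Hurst parameter $H$; for $H=1$ this is a line with a Gaussian slope. Let $\Y_0$ be the Dirac mass at $r$. Suppose that $V$ is unbounded or that the spectral measure of $X$ has no atoms. Then these laws are the only possible limits, and
\[
\mathcal L(\rho(T))\longrightarrow\Y_H\quad\Longleftrightarrow\quad V\text{ is regularly varying with index }2H .
\]
In particular, nonsense correlation disappears exactly when $V$ is slowly varying, which does not require stationarity. In the remaining case, that of a stationary process with spectral atoms, the limit always exists and is described by the atoms. Finally, the observation of \cite{DEV} has a converse in our class: if the law of $\rho(T)$ does not depend on $T$, then $X-X(0)$ is an fBm.

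The proofs are written for Gaussian fields with stationary increments on $\R^d$, observed on balls. All the statements above hold for isotropic fields. The necessity of regular variation and the criterion for $\rho(T)\to r$ hold without isotropy. In discrete time, Theorem \ref{discrete} gives both equivalences for series whose increments are a common square-summable linear filter of i.i.d.\ pairs of innovations with finite variance.

The sufficiency of regular variation with $H>0$ is in essence known, since it reflects an invariance principle of the type proved by Davydov \cite{Davydov}. The stationary case is classical ergodic theory. To our knowledge, the converse statements and the exact criterion for consistency are new. They resemble Lamperti's theorem \cite{Lamperti}, which derives regular variation from the convergence of all finite-dimensional laws of a rescaled process. Here only the law of one bounded, scale-free statistic is assumed to converge. A closer analogue is thus the description by Chistyakov and G\"otze \cite{CG} of the limit laws of Student's statistic for i.i.d.\ data. We do not classify the limits for two paths with different variograms, nor the rescaled fluctuations of $\rho(T)$ around $r$.

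The proof of necessity has three steps. First, the law of $\rho(T)$ is a function of the normalized eigenvalues of a covariance operator, and this function has to be inverted. Using a rotation invariance from \cite{ERZ,Pillai}, we recover the modulus of the characteristic function of $\ln Y_{11}(T)$. As usual in phase retrieval \cite{Akutowicz}, what is lost is the position of complex zeros. These zeros are confined to a discrete set, so they cannot move along a connected family of spectra. It follows that the eigenvalues converge whenever $\rho(T)$ does.

Second, reflection of the observation window splits the eigenvalues into even and odd ones, a device familiar from the sine kernel \cite{Gaudin}. The sum of the odd eigenvalues determines $V$ by a multiplicative convolution. Constant normalized eigenvalues therefore force $V$ to be a power. Third, we apply this rigidity to the scaling limits of $X$, keeping track of the variance which escapes to high frequencies.

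Section 2 collects notation and classical tools. Section 3 treats continuous observations and Section 4 discrete ones. Section 5 gives examples, two of which show where isotropy is needed.

\section{Preliminaries}

The letters $c,C$ denote positive constants which may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{Gaussian fields with stationary increments}

Let $d\ge1$. Let $X$ be a centered, measurable, mean-square continuous Gaussian field on $\R^d$ with stationary increments and variogram $\gamma\not\equiv0$. Define $X_1,X_2$ by \eqref{pair}.

\begin{itemize}
\item \textbf{Variograms.} There is a unique representation (see \cite{Yaglom})
\[
\gamma(h)=\langle Gh,h\rangle+\int|e^{i\langle h,\omega\rangle}-1|^2\,\mu(d\omega),
\]
where $G$ is a positive semidefinite matrix and the \emph{spectral measure} $\mu$ is a symmetric measure on $\R^d\setminus\{0\}$ which integrates $1\wedge|\omega|^2$. We call any function of this form a variogram. Locally uniform limits of variograms are variograms, and $\sqrt\gamma$ is subadditive. We write $\gamma^L$ for the variogram obtained by keeping $G$ and restricting $\mu$ to $\{|\omega|\le L\}$. The field is \emph{isotropic} if $\gamma(h)$ depends only on $|h|$. This always holds when $d=1$.

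\item \textbf{The observation window.} Let $B$ be the centered ball of diameter $1$, and let $U,U'$ be independent uniform points of $B$. We equip $B$ with the uniform probability, and let $P$ be the orthogonal projection of $L^2(B)$ onto functions of mean zero. We define $\rho(T)$ as in \eqref{rho}, with
\[
Y_{ij}(T):=\langle PX_i(T\cdot),PX_j(T\cdot)\rangle_{L^2(B)} .
\]
When $d=1$, this gives the same law as \eqref{rho}, because the increments are stationary.

\item \textbf{The covariance operator.} Let $K_T=K_T[\gamma]$ be the covariance operator of $PX(T\cdot)$. It equals $-\frac12P\Gamma_TP$, where $\Gamma_T$ has kernel $\gamma(T(u-v))$. Hence it is additive in $\gamma$, and continuous in operator norm with respect to $T$ and to locally uniform convergence of $\gamma$. With $e_\omega(u):=e^{i\langle\omega,u\rangle}$,
\begin{equation}\label{K}
K_T=T^2K^G+\int (Pe_{T\omega})\otimes(Pe_{T\omega})\,\mu(d\omega),
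\end{equation}
where $K^G$ has kernel $\langle Gu,v\rangle$ and $f\otimes f$ is the operator $g\mapsto\langle g,f\rangle f$.

\item \textbf{The expected empirical variance.} With $\varphi(\omega):=\E[e_\omega(U)]$, we have
\begin{equation}\label{V}
V(T):=\tr K_T=\tfrac12\E[\gamma(T(U-U'))]=T^2\E\langle GU,U\rangle+\int\big(1-\varphi(T\omega)^2\big)\mu(d\omega).
\end{equation}
The function $\varphi$ is real and radial, vanishes at infinity, and satisfies $1-\varphi(\omega)^2\asymp1\wedge|\omega|^2$. Thus $V$ is continuous and positive, $V(0+)=0$, and
\begin{equation}\label{growth}
V(tT)\le C\max(1,t^2)\,V(T),\qquad \gamma(h)\le C\,V(|h|).
\end{equation}
In particular, an index of regular variation of $V$ must lie in $[0,2]$. If $G=0$ and $\mu$ is finite, then $X$ has the increments of a stationary field and $V(T)\to\mu(\R^d)$. Otherwise $V(T)\to\infty$. Some statements will use the condition
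\begin{equation}\tag{A}\label{A}
V\text{ is unbounded, or }\mu\text{ has no atoms.}
\end{equation}

\item \textbf{The normalized spectrum.} Let
\[
\nabla:=\Big\{x=(x_k)_{k\ge1}:\ x_1\ge x_2\ge\dots\ge0,\ \sum_kx_k\le1\Big\}.
\]
This set is compact for coordinatewise convergence. Since $x_k\le1/k$, that convergence coincides on $\nabla$ with convergence in $\ell^2$. Let $x(T)\in\nabla$ be the sequence of eigenvalues of $K_T/V(T)$, with multiplicity. It is continuous in $T$.

\item \textbf{Representation in the second Wiener chaos.} Let $\zeta_k$ be independent standard Gaussian vectors in $\R^2$. Put $v_1=(1,0)$ and $v_2=(r,\sqrt{1-r^2})$. For $x\in\nabla$, define
\[
M(x):=\Big(1-\sum_kx_k\Big)I+\sum_kx_k\zeta_k\zeta_k^{\top},\qquad
R(x):=\frac{\langle M(x)v_1,v_2\rangle}{\sqrt{\langle M(x)v_1,v_1\rangle\langle M(x)v_2,v_2\rangle}} .
\]
The denominator is a.s.\ positive, and $R(0)=r$. Since $M(x)=I+\sum_kx_k(\zeta_k\zeta_k^\top-I)$, the map $x\mapsto M(x)$ is continuous in $L^2$. Hence $x\mapsto R(x)$ is continuous in probability. The Karhunen-Lo\`eve expansion gives
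\begin{equation}\label{KL}
\mathcal L(\rho(T))=\mathcal L\big(R(x(T))\big).
\end{equation}
The diagonal entries of $M(x)$ are denoted by $Q_x$ and $Q'_x$. They are i.i.d.\ with mean $1$.

\item \textbf{Fractional Brownian motion.} For $H\in(0,1]$, the (L\'evy) fBm has variogram $C|h|^{2H}$. Its spectral measure is a multiple of $|\omega|^{-d-2H}d\omega$ if $H<1$, and it is a random linear function if $H=1$. Its normalized spectrum does not depend on $T$ and is denoted by $x^H$. We put $x^0:=0$ and $\Y_H:=\mathcal L(R(x^H))$ for $H\in[0,1]$. This law also depends on the fixed parameters $d$ and $r$.
\end{itemize}

\subsection{Elements of classical analysis}

\begin{itemize}
\item \textbf{Carleman's formula} \cite[Section 3.7]{Titchmarsh}. If $F\not\equiv0$ is entire, then as $s\to\infty$,
\[
\frac1{\pi s}\int_{-\pi/2}^{\pi/2}\ln|F(se^{i\vartheta})|\cos\vartheta\,d\vartheta+\frac1{2\pi}\int_1^s\Big(\frac1{y^2}-\frac1{s^2}\Big)\ln|F(iy)F(-iy)|\,dy
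\]
equals, up to $O(1)$, a sum of nonnegative terms indexed by zeros of $F$. Suppose that $|F|\le1$ on the imaginary axis, and that $\ln|F(z)|\le C|z|\ln|z|$ for $\re z\ge0$, $|z|\ge2$. Then the first integral is at least $-Cs$, and therefore
\begin{equation}\label{carleman}
\int_{-\pi/2}^{\pi/2}\big|\ln|F(se^{i\vartheta})|\big|\cos\vartheta\,d\vartheta=O(s\ln s).
\end{equation}

\item \textbf{Spherical functions} \cite[Introduction, Section 4, and Chapter IV]{Helgason}. Let $\lambda\in\R$, and let $f$ satisfy $\Delta f=-(\frac14+\lambda^2)f$ on the hyperbolic plane. The mean of $f$ over a circle of radius $D$ equals its value at the center times the Legendre function $\Phi_\lambda(D):=P_{-1/2+i\lambda}(\cosh D)$. By the Mehler-Fock inversion formula, the law of a random variable $D\in[0,\infty)$ is determined by the numbers $\E[\Phi_\lambda(D)]$, $\lambda\in\R$.

\item \textbf{The Lau-Rao theorem} \cite{LR}. Let $\nu$ be an absolutely continuous positive measure on $(0,\infty)$. If $f$ is continuous and positive on $[0,\infty)$, and $f(s)=\int f(s+y)\,\nu(dy)$ for all $s\ge0$, then $f(s)=f(0)e^{-as}$ for some real $a$.

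\item \textbf{Wiener's theorem} \cite[Section 4.8]{BGT}. If the Fourier transform of $k\in L^1(\R)$ has no real zero, and $b\in L^\infty(\R)$ satisfies $k*b=0$, then $b=0$ a.e.
\end{itemize}

We also use repeatedly that a continuous path $[1,\infty)\to\mathcal X$ in a compact metric space has a connected set of limit points at infinity.

\section{Continuous observations}

\subsection{From the law of $\rho(T)$ to the spectrum}

The aim of this subsection is to show that $\rho(T)$ cannot converge in law unless $x(T)$ converges. The first lemma uses the separation of the shape of $M(x)$ from its orientation, as in \cite[Theorems 1 and 9]{Pillai}, where it serves to compute the law of the correlation. We need the opposite direction.

\begin{lemma}\label{ratio}
For $x\in\nabla$, the law of $R(x)$ determines the law of $Q_x/Q'_x$. In particular, $R(x)=r$ a.s.\ only if $x=0$.
\end{lemma}

\begin{proof}
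If $x=(1,0,0,\dots)$, then $|R(x)|=1$ a.s. For every other $x$, we have $\det M(x)>0$ and $|R(x)|<1$ a.s. We may therefore assume the latter and write
\[
\frac{M(x)}{\sqrt{\det M(x)}}=\begin{pmatrix}p_0+p_1&p_2\\p_2&p_0-p_1\end{pmatrix},\qquad
p=(\cosh D,\ \sinh D\cos\Theta,\ \sinh D\sin\Theta).
\]
Thus $p$ is a point of the hyperboloid model of the hyperbolic plane, with polar coordinates $(D,\Theta)$. The law of $M(x)$ is invariant under conjugation by rotations, so $\Theta$ can be taken uniform and independent of $D$. Since
\[
\frac{Q_x}{Q'_x}=\frac{1+\tanh D\cos\Theta}{1-\tanh D\cos\Theta},
\]
it suffices to recover the law of $D$.

Put $Z:=\artanh R(x)$ and $z_0:=\artanh r$. The matrix $(\langle M(x)v_i,v_j\rangle)_{i,j}$ has determinant $(1-r^2)\det M(x)$, so
\[
\sinh Z=\frac{\langle M(x)v_1,v_2\rangle}{\sqrt{(1-r^2)\det M(x)}}=(p_0+p_1)\sinh z_0+p_2 .
\]
The linear form on the right is spacelike with Minkowski norm $1$. Hence $Z$ is the signed distance from $p$ to a fixed geodesic, and this distance equals $z_0$ at the pole $D=0$. On functions of that distance, the Laplacian acts as $f''+\tanh(z)f'$.

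For $\lambda\in\R$, let $f_\lambda$ solve
\[
f''+\tanh(z)f'+(\tfrac14+\lambda^2)f=0,\qquad f(z_0)=1,\quad f'(z_0)=0 .
\]
It is bounded, because $f'^2+(\frac14+\lambda^2)f^2$ is largest at $z=0$. The mean value property gives $\E[f_\lambda(Z)]=\E[\Phi_\lambda(D)]$. Thus the law of $Z$ determines that of $D$.

Finally, if $R(x)=r=R(0)$ a.s., then $Q_x=Q'_x$ a.s. By independence $Q_x$ is constant, so $x=0$.
\end{proof}

The law of $Q_x/Q'_x$ gives only the modulus of $\E[Q_x^{it}]$. We do not know whether this determines $x$, but the following weaker statement is enough.

\begin{proposition}\label{fibre}
Let $\mathcal C\subset\nabla$ be nonempty and connected. If $R(x)$ has the same law for all $x\in\mathcal C$, then $\mathcal C$ is a single point.
\end{proposition}

\begin{proof}
\emph{Step 1: entire Mellin transforms.} Let $n(x)$ be the number of nonzero terms of $x$ if $\sum_kx_k=1$, and let $n(x)=\infty$ otherwise. For $\eps>0$, put
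\[
n_\eps(x):=\frac1\eps\Big(1-\sum_k(x_k-\eps)_+\Big)=\frac1\eps\Big(1-\sum_kx_k+\sum_k x_k\wedge\eps\Big).
\]
The first expression involves only indices $k<1/\eps$, so $n_\eps$ is continuous. The second shows that $n_\eps(x)\uparrow n(x)$ as $\eps\downarrow0$. By concavity of the logarithm, for $s\ge0$,
\[
\E[e^{-sQ_x}]=e^{-s(1-\sum_kx_k)}\prod_k(1+2sx_k)^{-1/2}\le(1+2s\eps)^{-n_\eps(x)/2}.
\]
Moreover,
\begin{equation}\label{neg}
\E[Q_x^{-q}]=\frac1{\Gamma(q)}\int_0^\infty s^{q-1}\E[e^{-sQ_x}]\,ds,\qquad q>0.
\end{equation}
Therefore, if $n(x)=\infty$, each negative moment of $Q_y$ is bounded for $y$ near $x$. In this case we put $N_x:=Q_x$.

If $n(x)=n<\infty$, then $Q_x=\chi^2_nN_x$ with independent factors. Here $N_x=\sum_{k\le n}x_k\sigma_k^2$, with $\sigma$ uniform on the unit sphere of $\R^n$, so that $x_n\le N_x\le1$.

In both cases, for $q>0$, the moment $\E[(Q_x/Q'_x)^q]$ is finite exactly when $q<n(x)/2$. By Lemma \ref{ratio}, $n(x)$ is constant on $\mathcal C$. The functions
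\[
F_x(z):=\E[N_x^z],\qquad x\in\mathcal C,
\]
are entire. The variables $N_x$ are continuous in probability on $\mathcal C$, with locally bounded moments of every real order. Hence $x\mapsto F_x$ is continuous on $\mathcal C$ for locally uniform convergence.

Clearly $|F_x|\le1$ on the imaginary axis. Jensen's inequality gives $\E[N_x^k]\le\E[(\chi_1^2)^k]\le(2k)^k$ for integers $k\ge1$, so $\ln|F_x(z)|\le C|z|\ln|z|$ for $\re z\ge0$, $|z|\ge2$. Thus $F_x$ satisfies \eqref{carleman}.

\emph{Step 2: the zeros do not move.} For real $t$, we have $\E[(Q_x/Q'_x)^{it}]=|\E[Q_x^{it}]|^2$, and $\E[(\chi_n^2)^{it}]\neq0$. By Lemma \ref{ratio} and analytic continuation, the entire function $F_x(z)F_x(-z)$ is the same for all $x\in\mathcal C$. Its zeros form a discrete set which contains the zeros of every $F_x$.

Around each of these points, draw a small circle which neither meets nor encloses any other. The integral of $F_x'/(2\pi iF_x)$ over that circle is a continuous integer-valued function of $x$, hence constant on $\mathcal C$. So all the $F_x$ have the same zeros with the same multiplicities.

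\emph{Step 3: conclusion.} Let $x,y\in\mathcal C$. By Step 2, $F_x=e^gF_y$, where $g$ is entire, $g(0)=0$, and $g$ is real on $\R$. Also $e^{g(z)+g(-z)}=1$, so $g$ is odd. Write $g(z)=\sum_{k\text{ odd}}g_kz^k$. For odd $k$, the functions $\cos k\vartheta$ are orthogonal on $[-\pi/2,\pi/2]$, and $|\cos k\vartheta|\le k\cos\vartheta$ there. Since $\re g=\ln|F_x|-\ln|F_y|$, estimate \eqref{carleman} gives
\[
\frac\pi2|g_k|s^k=\Big|\int_{-\pi/2}^{\pi/2}\re g(se^{i\vartheta})\cos k\vartheta\,d\vartheta\Big|=O(s\ln s).
\]
Hence $g_k=0$ for $k\ge3$. Since $\E[N_x]=\E[N_y]$, also $g_1=0$. Thus $Q_x$ and $Q_y$ have the same law. The cumulant of order $j\ge2$ of $Q_x$ is $2^{j-1}(j-1)!\sum_kx_k^j$, and these power sums determine $x$. So $x=y$.
\end{proof}

\begin{proposition}\label{equiv}
The statistic $\rho(T)$ converges in law as $T\to\infty$ if and only if $x(T)$ converges to some $x\in\nabla$. The limit is then $\mathcal L(R(x))$. The law of $\rho(T)$ is constant in $T>0$ if and only if $x(T)$ is constant.
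\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{KL} and the continuity of $R$. If $\rho(T)$ converges in law, then $R(x)$ has that limit law for every limit point $x$ of $x(T)$. The set of limit points is connected, so Proposition \ref{fibre} applies. For the last statement, apply it to $\{x(T):T>0\}$.
\end{proof}

\subsection{Even and odd eigenvalues}

So far, the stationarity of the increments has played no role. It enters through the fact that $K_T$ commutes with the reflection $g(u)\mapsto g(-u)$. Let $K_T^+$ and $K_T^-$ be its restrictions to even and odd functions. The odd part of $PX(T\cdot)$ is $u\mapsto\frac12(X(Tu)-X(-Tu))$, so
\begin{equation}\label{Vminus}
V^-(T):=\tr K_T^-=\tfrac14\E[\gamma(2TU)].
\end{equation}
Let $S$ be independent of $U$, with density proportional to $s^d(1-s^2)^{(d-1)/2}$ on $(0,1)$.

\begin{lemma}\label{parity}
The vectors $U-U'$ and $2SU$ have the same law. Consequently,
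\begin{equation}\label{key}
V(T)=2\,\E[V^-(ST)],\qquad T>0.
\end{equation}
\end{lemma}

\begin{proof}
The density of $U-U'$ at $h$ is proportional to the volume of $B\cap(B+h)$. For $|h|\le1$, slicing this lens orthogonally to $h$ shows that its volume is proportional to $\int_{|h|}^1(1-s^2)^{(d-1)/2}ds$. Given $S=s$, the vector $2SU$ has density $Cs^{-d}\mathbf 1_{\{|h|\le s\}}$. Integrating over $s$ gives the same function. Now compare \eqref{V} and \eqref{Vminus}.
\end{proof}

When $d=1$, differentiating \eqref{key} gives
\[
\frac{TV'(T)}{2V(T)}=\frac{\tr K_T^--\tr K_T^+}{\tr K_T}.
\]
In words, the local Hurst exponent is the share of the odd eigenvalues minus the share of the even ones. For the Wiener process, these shares are $3/4$ and $1/4$.

\begin{proposition}\label{rigid}
Let $\gamma\not\equiv0$ be a variogram.
\begin{enumerate}
\item Suppose that, for all $t>0$, the eigenvalues of $K_t[\gamma]$ belong to $\kappa(t)E$, where $E$ is a fixed countable set and $\kappa$ is continuous and positive. Then there is $H\in(0,1]$ such that
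\[
\frac{V(t)}{V(1)}=\frac{\kappa(t)}{\kappa(1)}=t^{2H},\qquad \frac{V^-(t)}{V(t)}=\frac1{2\E[S^{2H}]} .
\]
\item If $\gamma$ is isotropic and $V(t)=V(1)t^{2H}$ for all $t>0$, then $\gamma(h)=C_HV(1)|h|^{2H}$, where $C_H:=2/\E[|U-U'|^{2H}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The $k$th largest eigenvalue of $K_t^\pm$, divided by $\kappa(t)$, is a continuous function of $t$ with values in $E\cup\{0\}$. It is therefore constant. Summing over $k$, we find that $V/\kappa$ and $q:=V^-/V$ are constant. Identity \eqref{key} becomes
\[
V(t)=2q\,\E[V(St)].
\]
Apply the Lau-Rao theorem to $f(s)=V(t_0e^{-s})$, for each $t_0>0$. It gives $V(t)=V(1)t^{2H}$ for some real $H$, and then $2q\E[S^{2H}]=1$. We have $H>0$ because $V(0+)=0$, and $H\le1$ by \eqref{growth}.

2. Write $\gamma(h)=|h|^{2H}\big(C_HV(1)+b(|h|)\big)$. The function $b$ is continuous on $(0,\infty)$, and bounded by \eqref{growth}. With $W:=|U-U'|$, formula \eqref{V} gives $\E[W^{2H}b(tW)]=0$ for all $t>0$. This is a convolution equation in $\ln t$. By Lemma \ref{parity},
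\[
\E[W^z]=\frac d{d+z}\cdot\frac{\Gamma(d+1)\,\Gamma(\frac{d+1+z}2)}{\Gamma(\frac{d+1}2)\,\Gamma(d+1+\frac z2)},
\]
which has no zero on the line $\re z=2H$. Wiener's theorem gives $b=0$.
\end{proof}

\subsection{Scaling limits}

The operators $K_T/V(T)$ need not have limit points in norm, since part of the variance may escape to high frequencies. The next lemma isolates that part.

\begin{lemma}\label{limit}
Every sequence tending to infinity has a subsequence $(T_n)$ for which there are a variogram $\gamma_\infty$, possibly zero, a number $m\ge0$, and $L_n\to\infty$ with the following properties. Put $\gamma_n:=\gamma(T_n\cdot)/V(T_n)$ and $V_\infty(t):=\tr K_t[\gamma_\infty]$.
\begin{enumerate}
\item $\gamma_n^{L_n}\to\gamma_\infty$ locally uniformly. If $\gamma$ is isotropic, so is $\gamma_\infty$.
\item For each $t>0$, $K_{tT_n}/V(T_n)\to K_t[\gamma_\infty]$ strongly, and
\[
\frac{V(tT_n)}{V(T_n)}\longrightarrow\kappa(t):=V_\infty(t)+m .
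\]
\item If $m=0$, the operators converge in norm, and $\gamma_n\to\gamma_\infty$ locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_n$ and $\mu_n$ represent $\gamma_n$. By \eqref{V},
\[
\tr G_n+\int(1\wedge|\omega|^2)\,\mu_n(d\omega)\le C .
\]
Hence $\gamma_n^L(h)\le CL^2|h|^2$ for $L\ge1$. By subadditivity, the functions $\sqrt{\gamma_n^L}$ are Lipschitz uniformly in $n$. Along a diagonal subsequence, for each integer $L\ge1$, $\gamma_n^L$ converges locally uniformly to a variogram $\gamma_{(L)}$, and $\mu_n(|\omega|>L)$ converges to a number $m_L$.

The $m_L$ decrease to some $m\ge0$, and $0\le\gamma_{(L')}-\gamma_{(L)}\le4(m_L-m_{L'})$ for $L'>L$. So $\gamma_{(L)}$ converges uniformly to a variogram $\gamma_\infty$. If $L_n\to\infty$ slowly enough, we obtain assertion 1 together with $\mu_n(|\omega|>L_n)\to m$.

Now $K_{tT_n}/V(T_n)=K_t[\gamma_n^{L_n}]+K_t[\gamma_n-\gamma_n^{L_n}]$. The first term converges in norm to $K_t[\gamma_\infty]$, and its trace converges to $V_\infty(t)$. The second term is a positive operator. Its trace tends to $m$, by \eqref{V} and because $\varphi$ vanishes at infinity. By \eqref{K}, its quadratic form at $g$ is at most
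\[
\mu_n(|\omega|>L_n)\sup_{|\omega|>tL_n}|\langle Pg,e_\omega\rangle|^2,
\]
which tends to zero by the Riemann-Lebesgue lemma. A bounded sequence of positive operators whose forms tend to zero converges strongly to zero. This proves assertion 2.

If $m=0$, the second term tends to zero in trace norm, and $0\le\gamma_n-\gamma_n^{L_n}\le4\mu_n(|\omega|>L_n)\to0$. This proves assertion 3.
\end{proof}

Note that $\kappa$ is continuous, with $\kappa(1)=1$ and $\kappa(0+)=m$.

\begin{proposition}\label{necessary}
If $x(T)\to x\in\nabla$, then $V$ is regularly varying with some index $2H\in[0,2]$. If $H>0$, then $\sum_kx_k=1$.
\end{proposition}

\begin{proof}
The set $E:=\{x_k:k\ge1\}\cup\{0\}$ is countable and closed, and $x_k(T)\to x_k$ uniformly in $k$. Let $x_k^-(T)$ be the $k$th largest eigenvalue of $K_T^-/V(T)$. It is continuous in $T$, and its limit points lie in $E$. Hence it converges to a number $x_k^-$.

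Take any sequence $(T_n)$ as in Lemma \ref{limit}. There are two cases.

\emph{Case 1: $\gamma_\infty\equiv0$.} Then $\kappa$ is constant, so $\kappa\equiv1$.

\emph{Case 2: $\gamma_\infty\not\equiv0$.} Then $\kappa$ is positive. Let $g$ be a unit eigenvector of $K_t[\gamma_\infty]$, with eigenvalue $\lambda$. Strong convergence gives
\[
\big\|K_{tT_n}g/V(T_n)-\lambda g\big\|\longrightarrow0 .
\]
Thus the distance from $\lambda$ to the spectrum of $K_{tT_n}/V(T_n)$ tends to zero. That spectrum consists of $0$ and the numbers $x_k(tT_n)V(tT_n)/V(T_n)$. Therefore $\lambda\in\kappa(t)E$.

Proposition \ref{rigid}, applied to $\gamma_\infty$, now gives $\kappa(t)=t^{2H}$ with $H\in(0,1]$. Hence $m=\kappa(0+)=0$, and $K_{T_n}/V(T_n)$ converges in norm to $K_1[\gamma_\infty]$. This operator has trace $1$, eigenvalues $x_k$, and odd eigenvalues $x_k^-$. It follows that
\[
\sum_kx_k=1,\qquad \sum_kx_k^-=\frac1{2\E[S^{2H}]} .
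\]
The last expression is strictly increasing in $H$. So $H$ is the same for all sequences in Case 2.

The function $V(2T)/V(T)$ is continuous and bounded. It tends to $1$ along sequences in Case 1 and to $2^{2H}>1$ along sequences in Case 2. Since its set of limit points is connected, only one of the cases occurs. Thus $\kappa$ is the same power function for all sequences $(T_n)$, which proves regular variation.
\end{proof}

We turn to the opposite implication.

\begin{proposition}\label{sufficient}
\begin{enumerate}
\item If $V$ is slowly varying and \eqref{A} holds, then $x(T)\to0$.
\item If $V$ is bounded, then $x(T)\to x^\mu$, where $x^\mu$ lists the masses $\mu(\{\omega\})/\mu(\R^d)$ of the atoms in decreasing order, completed by zeros if necessary.
\item If $X$ is isotropic and $V$ is regularly varying with index $2H>0$, then $x(T)\to x^H$ and $\gamma(Th)/V(T)\to C_H|h|^{2H}$ for each $h$.
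\end{enumerate}
\end{proposition}

\begin{proof}
1. In Lemma \ref{limit} we always have $\kappa\equiv1$. Since $V_\infty(0+)=0$, this forces $\gamma_\infty\equiv0$. As $\gamma_n^4\le\gamma_n^{L_n}$ for large $n$, it follows that
\[
\eta(T):=\tr K_T[\gamma^{4/T}]=o(V(T)).
\]
By \eqref{V}, we also have $\mu(1/T\le|\omega|\le4/T)\le C\eta(T)$.

Tile $\R^d$ by congruent cubes $\mathcal Q$ of diameter $1$. Sobolev's inequality on each cube and Plancherel's identity give
\[
\sum_{\mathcal Q}\sup_{\omega\in\mathcal Q}|\langle g,e_\omega\rangle|^2\le C\|g\|^2,\qquad g\in L^2(B).
\]
Together with \eqref{K}, this yields
\[
\|K_T\|\le\eta(T)+C\sup_{|a|>4/T}\mu\big(|\omega-a|\le1/T\big).
\]
Fix $\eps>0$ and let $T>2/\eps$. If $4/T<|a|\le\eps$, the ball $\{|\omega-a|\le1/T\}$ lies in the shell $\{1/T'\le|\omega|\le4/T'\}$, where $T':=2/|a|\in[2/\eps,T]$. By \eqref{growth}, its mass is at most
\[
C\,V(T)\sup_{T'\ge2/\eps}\frac{\eta(T')}{V(T')} .
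\]
If $|a|>\eps$, the ball lies in $\{|\omega|>\eps/2\}$, where $\mu$ is finite. The masses of these balls are therefore bounded, and they tend to zero uniformly if $\mu$ has no atoms. Under either alternative of \eqref{A}, they are uniformly $o(V(T))$. Letting $T\to\infty$ and then $\eps\to0$, we get $x_1(T)=\|K_T\|/V(T)\to0$.

2. Here $G=0$ and $V(T)\to\mu(\R^d)$. Split $\mu$ into its atomless part, a finite symmetric set of atoms, and a remainder of mass at most $\eps$. In \eqref{K}, the first part contributes an operator whose norm tends to zero, by assertion 1. The remainder contributes an operator of norm at most $\eps$. For finitely many distinct $\omega\ne0$, the vectors $Pe_{T\omega}$ are asymptotically orthonormal, because $\varphi$ vanishes at infinity. So the nonzero eigenvalues of the second part converge to the masses of its atoms. Let $\eps\to0$.

3. In Lemma \ref{limit} we always have $\kappa(t)=t^{2H}$. Hence $m=0$ and $V_\infty(t)=t^{2H}$. By Proposition \ref{rigid}, $\gamma_\infty(h)=C_H|h|^{2H}$, whatever the subsequence. Assertion 3 of Lemma \ref{limit} completes the proof.
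\end{proof}

\subsection{The limit laws and their domains of attraction}

It remains to check that different indices give different limits.

\begin{lemma}\label{distinct}
For fixed $d$ and $r$, the laws $\Y_H$, $H\in[0,1]$, are pairwise distinct.
\end{lemma}

\begin{proof}
Write $Q,Q'$ for $Q_{x^H},Q'_{x^H}$. By Lemma \ref{ratio}, it suffices to recover $H$ from the law of $Q/Q'$. If $H=0$, this ratio equals $1$. If $H=1$, then $n(x^1)=d$, and its moments of order at least $d/2$ are infinite.

Let $0<H<1$ and $a:=1+2H/d$. We recall why $x_k^H\asymp k^{-a}$. Divide $B$ into at most $k$ cells of diameter at most $Ck^{-1/d}$. Approximating the field by its average on each cell gives a mean-square error at most $Ck^{-2H/d}$. Hence $\sum_{j>k}x_j^H\le Ck^{-2H/d}$, and so $x_{2k}^H\le Ck^{-a}$.

For the lower bound, place in $B$ a family of $k$ disjointly supported translates of a smooth mean-zero function, scaled to size $ck^{-1/d}$. On their span, $\|\operatorname{grad}g\|\le Ck^{1/d}\|g\|$. Thus at least half of the squared $L^2$ norm of the Fourier transform of $g$ is carried by $\{|\omega|\le2Ck^{1/d}\}$. The spectral density is at least $ck^{-a}$ there, so the min-max principle gives $x_k^H\ge ck^{-a}$.

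Consequently,
\[
-\ln\E[e^{-sQ}]=\tfrac12\sum_k\ln(1+2sx_k^H)\asymp s^{1/a},\qquad s\ge1 .
\]
By \eqref{neg} and Stirling's formula, $\ln\E[Q^{-j}]=(a-1)j\ln j+O(j)$. Also $(x_1^H)^j\E[(\chi_1^2)^j]\le\E[Q^j]\le\E[(\chi_1^2)^j]$, so $\ln\E[Q^j]=j\ln j+O(j)$. Therefore
\[
\lim_{j\to\infty}\frac{\ln\E[(Q/Q')^j]}{j\ln j}=1+\frac{2H}d,
\]
which determines $H$.
\end{proof}

We can now state the main result. Recall that isotropy is automatic for $d=1$.

\begin{theorem}\label{main}
Let $X$ be a centered, measurable, mean-square continuous Gaussian field on $\R^d$ with stationary increments and variogram $\gamma\not\equiv0$. Let $r\in(-1,1)$, and let $\rho(T)$ be the empirical correlation of the pair \eqref{pair} on a ball of diameter $T$.
\begin{enumerate}
\item If $\rho(T)$ converges in law as $T\to\infty$, then $V$ is regularly varying with some index $2H\in[0,2]$. If $X$ is isotropic, the converse holds.
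\item Under \eqref{A}, $\rho(T)\to r$ in probability if and only if $V$ is slowly varying. If \eqref{A} fails, then $\rho(T)$ converges in law to $R(x^\mu)$, which is not a.s.\ equal to $r$.
\item Suppose that $X$ is isotropic and that \eqref{A} holds. For each $H\in[0,1]$,
\[
\mathcal L(\rho(T))\longrightarrow\Y_H\quad\Longleftrightarrow\quad V\text{ is regularly varying with index }2H,
\]
and no other limit law is possible. For $H>0$, these conditions are also equivalent to the regular variation of $\gamma$, as a function of $|h|$, with index $2H$.
\item Suppose that $X$ is isotropic. The law of $\rho(T)$ is the same for all $T>0$ if and only if $X-X(0)$ is a fractional Brownian motion with some Hurst parameter $H\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Necessity follows from Propositions \ref{equiv} and \ref{necessary}. If $X$ is isotropic and $V$ is regularly varying, one of the three assertions of Proposition \ref{sufficient} applies. So $x(T)$ converges, and $\rho(T)$ converges in law.

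2. If $\rho(T)\to r$, then $x(T)\to0$ by Proposition \ref{equiv} and Lemma \ref{ratio}. Proposition \ref{necessary} then gives slow variation. Under \eqref{A}, the converse is assertion 1 of Proposition \ref{sufficient}. If \eqref{A} fails, assertion 2 of that proposition gives $x(T)\to x^\mu\neq0$, and Lemma \ref{ratio} applies.

3. By Proposition \ref{sufficient}, regular variation with index $2H$ implies convergence to $\Y_H$. If $\rho(T)$ converges in law, then $V$ is regularly varying with some index $2H'$, so the limit is $\Y_{H'}$. By Lemma \ref{distinct}, it equals $\Y_H$ only if $H'=H$.

For $H>0$, assertion 3 of Proposition \ref{sufficient} transfers regular variation from $V$ to $\gamma$. Conversely, if $\gamma$ is regularly varying with index $2H>0$, then $\gamma(Th)/\gamma(Th_0)\to|h|^{2H}$ uniformly on $\{|h|\le1\}$, for any unit vector $h_0$ \cite[Theorem 1.5.2]{BGT}. By \eqref{V}, $V$ is then regularly varying with the same index.

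4. Sufficiency is the scaling argument of \cite{DEV}. Conversely, if the law of $\rho(T)$ is constant, then $x(T)$ is constant by Proposition \ref{equiv}. Both assertions of Proposition \ref{rigid}, with $\kappa=V$, give $\gamma(h)=C|h|^{2H}$.
\end{proof}

\begin{remark}
If $V$ is slowly varying and \eqref{A} holds, then $X$ has no nonsense correlation with \emph{any} independent field $Z$ whose paths are locally square integrable and not a.e.\ constant. Indeed, given $Z$, the inner product of $PX(T\cdot)$ with the unit vector $PZ(T\cdot)/\|PZ(T\cdot)\|$ has variance at most $\|K_T\|=o(V(T))$. On the other hand, $Y_{11}(T)/V(T)\to1$ in probability, because $x(T)\to0$.
\end{remark}

\section{Discrete observations}

We now take $d=1$ and drop the Gaussian assumption. Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d.\ centered vectors in $\R^2$, whose coordinates have variance $1$ and correlation $r\in(-1,1)$. Let $\psi\in\ell^2(\mathbb Z)$ be real and nonzero. We observe $\mathbf X=(X_1,X_2)$ at times $0,\dots,n-1$, where
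\begin{equation}\label{linear}
\mathbf X(k)-\mathbf X(k-1)=\sum_{j\in\mathbb Z}\psi_{k-j}\,\xi_j .
\end{equation}
This model includes random walks, stationary linear processes, and ARFIMA series with memory parameter in $(-1/2,3/2)$.

Let $\tilde Y(n)$ be the empirical covariance matrix of the observations, with divisor $n$. Let $\tilde\rho(n)$ be the corresponding correlation, set to $0$ if its denominator vanishes. With $\gamma(h):=\E[(X_1(h)-X_1(0))^2]$, put
\[
\tilde V(n):=\E[\tilde Y_{11}(n)]=\frac1{n^2}\sum_{h=1}^{n-1}(n-h)\gamma(h),\qquad n\ge2 .
\]
We identify $B$ with $[0,1]$. Let $\tilde K_n$ be the covariance operator of the step path $u\mapsto X_1(\lfloor nu\rfloor)$ after removal of its average. Its trace is $\tilde V(n)$. Let $\tilde x(n)\in\nabla$ be its normalized spectrum, which depends only on $\psi$ and $n$.

\subsection{Replacing the innovations by Gaussian ones}

The next lemma uses the invariance principle for multilinear forms in the manner of Rotar' \cite{Rotar}. Its point is that the required smallness of the coefficients holds for every $\psi$.

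\begin{lemma}\label{invariance}
If $\tilde x(n)\to x$ along a subsequence, then $\tilde\rho(n)$ converges in law to $R(x)$ along that subsequence.
\end{lemma}

\begin{proof}
Choose $\Psi:\mathbb Z\to\R$ with $\Psi(k)-\Psi(k-1)=\psi_k$, and put
\[
g_j(k):=\Psi(k-j)-\frac1n\sum_{l=0}^{n-1}\Psi(l-j),\qquad w_{jl}:=\frac1{n\tilde V(n)}\sum_{k=0}^{n-1}g_j(k)g_l(k).
\]
Then
\[
\frac{\tilde Y(n)}{\tilde V(n)}=\sum_{j,l}w_{jl}\,\xi_j\xi_l^\top,\qquad \sum_jw_{jj}=1,\qquad w_{jl}^2\le w_{jj}w_{ll},
\]
where the series is the $L^1$ limit of its finite sections.

We first bound the diagonal. We have $n\tilde V(n)w_{jj}=\beta_j$, where
\[
\beta_j:=\min_{a\in\R}\sum_{k\in I_j}(\Psi(k)-a)^2,\qquad I_j:=\{-j,\dots,n-1-j\}.
\]
For $0\le h\le n/4$, the intervals $I_{j-h}$ and $I_{j+h}$ cover $I_j$ and share at least $n/2$ points. Their optimal constants $a_-$ and $a_+$ therefore satisfy $\frac n2(a_+-a_-)^2\le2(\beta_{j-h}+\beta_{j+h})$. Using the constant $a_+$ on $I_j$, we obtain
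\[
\beta_j\le\beta_{j+h}+2\beta_{j-h}+2n(a_+-a_-)^2\le10(\beta_{j-h}+\beta_{j+h}).
\]
Summing over $h$ gives $\sup_jw_{jj}\le80/n$. By the weak law of large numbers for weighted sums, $\sum_jw_{jj}\xi_j\xi_j^\top\to\E[\xi_0\xi_0^\top]$ in probability.

Next consider $O_n:=\sum_{j\ne l}w_{jl}\xi_j\xi_l^\top$. Fix $\delta>0$. By truncation, centering and a linear change of coordinates, we can replace each $\xi_j$ by a bounded centered function of $\xi_j$ with the same covariance, at $L^2$ distance at most $\delta$. Since $\sum_{j,l}w_{jl}^2\le1$, this changes $O_n$ by at most $C\delta$ in $L^2$, uniformly in $n$.

Now replace these bounded vectors, one at a time, by independent Gaussian vectors with the same covariance. At step $j$, the form depends on $\xi_j$ only through $\xi_j\Lambda_j^\top+\Lambda_j\xi_j^\top$, where $\Lambda_j:=\sum_{l\ne j}w_{jl}\xi_l$ is independent of $\xi_j$. A fourth-moment computation gives
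\[
\E[|\Lambda_j|^3]\le C_\delta\Big(\sum_lw_{jl}^2\Big)^{3/2}\le C_\delta\,w_{jj}^{3/2}.
\]
Let $f$ be a bounded test function with three bounded derivatives. In Taylor's formula for $\E[f(O_n)]$, the terms of order at most two in $\xi_j$ are unchanged by the replacement. The total change is therefore at most $C_{f,\delta}\sum_jw_{jj}^{3/2}\le C_{f,\delta}\,n^{-1/2}$. This holds for finite sections, and then for the full series.

Letting $n\to\infty$ and then $\delta\to0$, we see that $\tilde Y(n)/\tilde V(n)$ has the same limit in law along the subsequence as in the Gaussian case. That limit is $(\langle M(x)v_i,v_j\rangle)_{i,j}$. Its diagonal entries are a.s.\ positive, so the continuous mapping theorem applies.
\end{proof}

\subsection{Convergence in law of $\tilde\rho(n)$}

We call the sequence $\tilde V$ regularly varying if the function $T\mapsto\tilde V(\lfloor T\rfloor)$ is.

\begin{theorem}\label{discrete}
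Consider the model \eqref{linear}, with $\psi\in\ell^2(\mathbb Z)\setminus\{0\}$ and i.i.d.\ centered innovations having unit variances and correlation $r\in(-1,1)$. Then $\tilde\rho(n)$ converges in law if and only if $\tilde V$ is regularly varying. The only possible limits are the laws $\Y_H$ with $d=1$ and $H\in[0,1]$, and
\[
\mathcal L(\tilde\rho(n))\longrightarrow\Y_H\quad\Longleftrightarrow\quad\tilde V\text{ is regularly varying with index }2H .
\]
In particular, $\tilde\rho(n)\to r$ in probability if and only if $\tilde V$ is slowly varying.
\end{theorem}

\begin{proof}
By Lemma \ref{invariance} and the compactness of $\nabla$, the L\'evy distance between the laws of $\tilde\rho(n)$ and $R(\tilde x(n))$ tends to zero. Let $X$ be the continuous-time Gaussian process with $G=0$ and
\[
\mu(d\omega)=\frac{|\sum_j\psi_je^{ij\omega}|^2}{2\pi|e^{i\omega}-1|^2}\,\mathbf 1_{[-\pi,\pi]}(\omega)\,d\omega .
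\]
It satisfies \eqref{A}. Its variogram agrees with $\gamma$ on the integers, and we denote it by $\gamma$ too. Thus $\tilde K_n$ can be computed from $X$.

Suppose first that $\mu$ is finite. Then $X$ has the increments of a stationary process whose covariance $\hat\mu(h)$ tends to zero. Hence $\gamma(h)\to2\mu(\R)$ and $\tilde V(n)\to\mu(\R)>0$. Bounding the operator norm by the Hilbert-Schmidt norm, we also get
\[
\|\tilde K_n\|^2\le\frac1{n^2}\sum_{k,l=0}^{n-1}\hat\mu(k-l)^2\longrightarrow0 .
\]
So $\tilde V$ is slowly varying and $\tilde\rho(n)\to r$. In view of Lemma \ref{distinct}, this proves the theorem in this case.

Suppose now that $\mu$ is infinite, so that $V(T)\to\infty$. Let $n=\lfloor T\rfloor$. For $u\in[0,1]$ we have $|Tu-\lfloor nu\rfloor|\le2$. The mean-square distance between the paths $u\mapsto X(Tu)$ and $u\mapsto X(\lfloor nu\rfloor)$ is thus at most $\sup_{|h|\le2}\gamma(h)$. By the Cauchy-Schwarz inequality, the trace norm of $\tilde K_n-K_T$ is $O(\sqrt{V(T)})$. Consequently,
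\[
\frac{\tilde V(\lfloor T\rfloor)}{V(T)}\longrightarrow1,\qquad \sup_k|\tilde x_k(\lfloor T\rfloor)-x_k(T)|\longrightarrow0 .
\]
The map $x\mapsto\mathcal L(R(x))$ is uniformly continuous on $\nabla$. So the L\'evy distance between the laws of $\tilde\rho(\lfloor T\rfloor)$ and $\rho(T)$ tends to zero, and Theorem \ref{main} gives the result.
\end{proof}

\section{Examples}

\begin{example}[Consistency without stationarity]
Stationary OU and fractional OU processes have a finite spectral measure without atoms, so $\rho(T)\to r$. Now take the variogram $\gamma(h)=\ln(1+|h|^2)$, in any dimension. The field has no stationary version, and $V(T)\sim\ln T$ is unbounded. Still $\rho(T)\to r$, by Theorem \ref{main}.

In discrete time, ARFIMA$(0,\delta,0)$ series with $1/2<\delta<3/2$ have $\gamma(h)\sim Ch^{2\delta-1}$, and the limit is $\Y_{\delta-1/2}$. At $\delta=1/2$ we have $\gamma(h)\sim C\ln h$, and $\tilde\rho(n)$ is consistent.
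\end{example}

\begin{example}[Diffusive growth without a limit law]
Let $d=1$ and $\mu(d\omega)=\omega^{-2}(2+\sin\ln|\omega|)\,d\omega$. Then $\gamma(h)\asymp|h|$, as for the Wiener process, and $V(T)/T$ is a periodic function of $\ln T$. It is not constant, since otherwise Proposition \ref{rigid} would give $\gamma(h)=C|h|$, contradicting the uniqueness of $\mu$. So $V$ is not regularly varying, and $\rho(T)$ has no limit in law.
\end{example}

\begin{example}[A constant law without self-similarity]
Let $d=2$, $0<H<1$, and
\[
\mu(d\omega)=|\omega|^{-2-2H}\big(1+\cos(2\arg\omega-\ln|\omega|)\big)\,d\omega .
\]
Then $\gamma(Th)=T^{2H}\gamma(O_Th)$ for a rotation $O_T$. Since the window is a disc, the law of $\rho(T)$ does not depend on $T$. The field is not self-similar, because $\mu$ is not homogeneous. Thus assertion 4 of Theorem \ref{main} needs isotropy when $d=2$.
\end{example}

\begin{example}[Regular variation without convergence]
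Let $d=2$, $0<H<1$, and
\[
\mu(d\omega)=|\omega|^{-2-2H}\big(1+a(|\omega|)\cos(2\arg\omega)\big)\,d\omega,\qquad a(s):=\sin^2\big(\ln\ln(e+1/s)\big).
\]
Since $\varphi$ is radial, $V(T)=CT^{2H}$. For fixed $\omega\neq0$, we have $a(|\omega|/T)-a(1/T)\to0$. By dominated convergence, the limit points of $K_T/V(T)$ include the normalized operators $K^{(0)}$ and $K^{(1)}$ which correspond to $a\equiv0$ and $a\equiv1$. These operators differ, since their kernels determine two different homogeneous variograms.

Now $K^{(0)}$ is the average of $K^{(1)}$ and its conjugate by a quarter turn. By strict convexity, it has a smaller Hilbert-Schmidt norm than $K^{(1)}$, hence a different spectrum. By Proposition \ref{equiv}, $\rho(T)$ does not converge in law. Thus the converse in assertion 1 of Theorem \ref{main} also needs isotropy when $d=2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Akutowicz} E. J. Akutowicz. On the determination of the phase of a Fourier integral, I. \emph{Trans. Amer. Math. Soc.} 83 (1956), 179--192.

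\bibitem{BMO} S. Bhattacharya, R. Mukherjee and E. Ogburn. Nonsense associations in Markov random fields with pairwise dependence. arXiv:2402.03249.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{CG} G. P. Chistyakov and F. G\"otze. Limit distributions of Studentized means. \emph{Ann. Probab.} 32 (2004), 28--77.

\bibitem{Davydov} Yu. A. Davydov. The invariance principle for stationary processes. \emph{Theory Probab. Appl.} 15 (1970), 487--498.

\bibitem{DErV} S. Douissi, P. Ernst and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein-Uhlenbeck paths: the correlated case. arXiv:2504.17175.

\bibitem{DEV} S. Douissi, K. Es-Sebaiy and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein-Uhlenbeck paths: a Wiener chaos approach. arXiv:2108.02857.

\bibitem{EH} P. A. Ernst and D. Huang. Exact and asymptotic distribution theory for the empirical correlation of two AR(1) processes with Gaussian increments. arXiv:2310.08575.

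\bibitem{ERZ} P. A. Ernst, L. C. G. Rogers and Q. Zhou. Yule's ``nonsense correlation'': moments and density. \emph{Bernoulli} 31 (2025).

\bibitem{ESW} P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.} 45 (2017), 1789--1809.

\bibitem{Gaudin} M. Gaudin. Sur la loi limite de l'espacement des valeurs propres d'une matrice al\'eatoire. \emph{Nuclear Phys.} 25 (1961), 447--458.

\bibitem{Helgason} S. Helgason. \emph{Groups and Geometric Analysis}. Academic Press, 1984.

\bibitem{Lamperti} J. Lamperti. Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104 (1962), 62--78.

\bibitem{LR} K.-S. Lau and C. R. Rao. Integrated Cauchy functional equation and characterizations of the exponential law. \emph{Sankhy\=a Ser. A} 44 (1982), 72--90.

\bibitem{Marmol} F. Marmol. Spurious regression theory with nonstationary fractionally integrated processes. \emph{J. Econometrics} 84 (1998), 233--250.

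\bibitem{MW} U. K. M\"uller and M. W. Watson. Spatial unit roots and spurious regression. \emph{Econometrica} 92 (2024), 1661--1695.

\bibitem{Phillips} P. C. B. Phillips. Understanding spurious regressions in econometrics. \emph{J. Econometrics} 33 (1986), 311--340.

\bibitem{Pillai} U. Pillai. Exact laws of Yule's nonsense correlation for two and three random walks. arXiv:2612.27038.

\bibitem{Rotar} V. I. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9 (1979), 511--530.

\bibitem{Titchmarsh} E. C. Titchmarsh. \emph{The Theory of Functions}, second edition. Oxford University Press, 1939.

\bibitem{TC} W.-J. Tsay and C.-F. Chung. The spurious regression of fractionally integrated processes. \emph{J. Econometrics} 96 (2000), 155--182.

\bibitem{Yaglom} A. M. Yaglom. \emph{Correlation Theory of Stationary and Related Random Functions}, Vol. I. Springer, 1987.

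\bibitem{Yule} G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{J. Roy. Statist. Soc.} 89 (1926), 1--63.

\end{thebibliography}

\end{document}
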